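# Under $m$ Ordered BPE Merges, One Tokenization Slip Costs $m^2/10+O(m)$ Tokens in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical generation makes the pay-per-token price of an LLM output a function of the output string. This guarantee no longer applies once a single canonicity check is missed, or once two outputs differ in a single character. We determine how much the price can change in both situations under byte-pair encoding (BPE), with merges applied in order and no pretokenization. Over tokenizers with $m$ merges and tokens of at most $L$ characters, on arbitrary alphabets, the worst case is
$$\lambda m-\tfrac52\lambda^2\pm O\big(m\log(\lambda+2)\big)\ \text{ tokens},\qquad \lambda=\min\{\log_2L,\ m/5\}.$$
If token length is unrestricted, it is $m^2/10+O(m)$. Our upper bound also holds for the edit distance between the two token sequences. For that quantity, the best known bounds were asymptotically $m^2/10$ and $m^2/2$, and our result closes the gap. For Unigram and Wordpiece, a simple example shows that no bound in terms of the vocabulary exists.

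## 1 Introduction

Suppose that an LLM provider tests each token it generates against the previous one, to make sure that every string is always tokenized in the same way. One day, a single test is skipped. Two customers, Lena and Omar, receive the same twenty characters, tokenized as follows:

> Lena: `pq | baaaaaaaa | baaaaaaaa`
>
> Omar: `p | qba | aaaa | aa | abaa | aaaa | aa`

Every adjacent pair of Omar's tokens passes the test except the first. Yet he pays for seven tokens and Lena pays for three. The tokenizer behind this example has only nine merges. How large can the difference become with $m$ of them?

Chatzi et al. (2025) observed that LLMs generate the same string with different tokenizations, and hence at different prices. They proved that BPE, Unigram and Wordpiece are *non-recovering*: a non-canonical token sequence stays non-canonical however it is continued. Building on this, they proposed *canonical generation*, which rejects every token that would make the output non-canonical.

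One would like to strengthen these results in two ways. First, the non-recovering property says that an error is permanent, but not what it costs. If one error changed the price by only a few tokens, an imperfect check would be nearly as good as a perfect one. Second, canonical generation equalizes the prices of identical strings, whereas long outputs are rarely identical. One would like it to give nearly identical strings nearly identical prices.

We determine how far both improvements can go in the worst case. Consider BPE tokenizers with $m$ merges, applied in order and without pretokenization, and with tokens of at most $L$ characters. Let
$$F(m,L)=\lambda m-\tfrac52\lambda^2,\qquad \lambda=\min\{\log_2L,\ m/5\}.\tag{1}$$
We construct tokenizers for which one missed check, or one deleted character, changes the price by at least $F(m,L)-O(m\log(\lambda+2))$ tokens. Our main result is that no tokenizer in this class exceeds $F(m,L)+O(m)$. Thus, the worst case is $(1+o(1))\,m\log_2L$ when $L\to\infty$ and $\log L=o(m)$. It is $m^2/10+O(m)$ when token length is unrestricted.

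**Further related work.** The closest result is due to Nidhögg (2026), who studies the edit distance between the BPE tokenizations of two strings that differ by one edit. That work shows that, over ordered lists of $m$ merges, the largest such distance lies between $\lfloor(m^2+11m+20)/10\rfloor$ and $(m+1)(m+2)/2$. It also shows that the distance can be unbounded if the merges are not ordered.

The quadratic growth, and the constant $1/10$ as a lower bound, are therefore Nidhögg's. Our contributions are the matching upper bound and the dependence on token length. We give a self-contained construction because we need the lower bound for token counts, for two tokenizations of one string, and for bounded token length.

Berglund and van der Merwe (2023) showed that a BPE tokenization can be split at any of its boundaries, and that appending text changes at most its last $m$ tokens. We use both arguments. Treating merges of distinct symbols separately from blocks of one repeated symbol is also the basis of recompression (Jeż, 2016). Akagi et al. (2023) study how one edit affects compressors that are rerun on the edited string, whereas our merges stay fixed.

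Non-canonical outputs of LLMs were studied by Geh et al. (2024), and their use for overcharging by Artola Velasco et al. (2025). Vieira et al. (2025) proposed canonical generation independently of Chatzi et al., and proved that canonicity under BPE can be tested on adjacent pairs.

## 2 Preliminaries

In this section, we fix the tokenizer model and define the two kinds of deviation we study.

**BPE tokenizers.** A BPE tokenizer (Gage, 1994; Sennrich et al., 2016) consists of a finite alphabet $\Sigma$ and a list of distinct merge rules $(x_1,y_1),\dots,(x_m,y_m)$. Every character is a token. Rule $i$ creates a new token $z_i=x_i\circ y_i$, which spells $x_i$ followed by $y_i$. Its operands $x_i,y_i$ belong to $\Sigma\cup\{z_1,\dots,z_{i-1}\}$. We write $|z|$ for the number of characters of a token $z$, and $\mathrm{dec}(\mathbf s)$ for the string spelled by a token sequence $\mathbf s$.

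The encoder splits a string $\sigma$ into characters and makes $m$ *passes*. Pass $i$ scans the sequence from left to right and replaces non-overlapping occurrences of $x_i\,y_i$ by $z_i$. The result is $\mathrm{enc}(\sigma)$. This is the model of Chatzi et al. (2025, Appendix A.1).

An *$(m,L)$-tokenizer* is a BPE tokenizer with at most $m$ rules whose tokens have at most $L$ characters. Throughout, $m\ge1$ and $2\le L\le\infty$, and $\lambda$ and $F$ are as in Eq. 1.

**Prices, slips and edits.** The price of a token sequence $\mathbf s$ is its number of tokens, $\mathrm{len}(\mathbf s)$. The sequence is *canonical* if $\mathbf s=\mathrm{enc}(\mathrm{dec}(\mathbf s))$.

**Definition 1.** A token sequence has *at most $v$ slips* if it is a concatenation of at most $v+1$ canonical sequences.

Under BPE, a sequence of individually canonical tokens is canonical if and only if each adjacent pair is canonical (Vieira et al., 2025). Hence, if $v$ adjacent pairs of such a sequence fail this test, the sequence has at most $v$ slips. This motivates the definition, but our proofs do not use it.

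An *edit* inserts, deletes or substitutes one symbol. We write $\mathrm{ed}(\mathbf s,\mathbf s')$ for the least number of token edits that turn $\mathbf s$ into $\mathbf s'$. It is at least the difference between their prices.

**Towers.** Rule $i$ is a *square rule*, and $z_i$ a *square*, if $x_i=y_i$. A *tower* is a maximal sequence of tokens $c_0,c_1,\dots,c_h$ with $c_j=c_{j-1}\circ c_{j-1}$. Its *base* $c_0$ is not a square, and every token belongs to exactly one tower. The *height* of $c_j$ is $\mathrm{ht}(c_j)=j$. Since $|c_j|=2^j|c_0|$, heights are at most $\log_2L$.

## 3 How Much Can One Slip Add to Omar's Bill?

It can add far more than one token per merge. The example in Section 1 uses the rules

`(p,q)`, `(q,b)`, `(qb,a)`, `(a,a)`, `(a,b)`, `(ab,aa)`, `(aa,aa)`, `(b,aaaa)`, `(baaaa,aaaa)`.

Omar's slip separates `p` from `q`. The token `q` then takes the first `b` and one `a`, which makes the first block of `a`'s odd. The leftover `a` takes the second `b` and one `aa`, which makes the second block odd at the next height.

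Both blocks now contain the token `aaaa`, but only Lena's are still preceded by `b`. As a result, each of the last two rules saves her one token in *every* block, and saves Omar nothing. The following theorem scales up this example. Its proof is in Appendix B.

**Theorem 1.** *For all $m$ and $L$, there are an $(m,L)$-tokenizer and a number*
$$G\ \ge\ F(m,L)-16\,m\log_2(\lambda+2)$$
*with the following properties.*

1. *Deleting the first character of some string raises the price of its canonical tokenization by at least $G$.*
2. *For every $v\ge1$, some sequence with at most $v$ slips costs at least $vG$ more than the canonical tokenization of the same string.*
3. *The rules are those that BPE training produces on some corpus.*

*The alphabet may depend on $m$ and $L$. If $m\ge5$ and $L\ge m2^{m/5}$, four characters suffice and one can take $G\ge m^2/10-m/2-5/2$.*

For the other two tokenizers studied by Chatzi et al., one slip can cost more still. Unigram (Kudo, 2018) selects the tokenization that maximizes a product of token probabilities. Wordpiece (Song et al., 2021) repeatedly selects the longest token that matches, and we ignore its marker for word-internal tokens. The following elementary example is proved in Appendix C.

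**Proposition 2.** *For every finite $L\ge3$, there are a Unigram tokenizer and a Wordpiece tokenizer, with tokens of at most $L$ characters, such that the following holds for every $n\ge1$. Some string has canonical price $n+1$, and has a tokenization with at most one slip and price $(L-1)n+1$. Deleting its first character gives a string with canonical price $(L-1)n$.*

Hence, the non-recovering property alone puts no limit on the cost of a slip.

## 4 Bounding Price Variation through the Order of the Merges

In this section, we show that the construction of Theorem 1 is asymptotically the worst possible for BPE. We first state the upper bound and explain its form. Then, we combine the two bounds.

### 4.1 One Slip or One Edit Changes at Most $F(m,L)+O(m)$ Tokens

The following theorem is our main result. Its proof is in Appendix D.

**Theorem 3.** *Every $(m,L)$-tokenizer satisfies the following.*

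1. *If two strings $\sigma,\sigma'$ differ by one edit, then*
$$\mathrm{ed}\big(\mathrm{enc}(\sigma),\mathrm{enc}(\sigma')\big)\le F(m,L)+350\,m.$$
2. *If a sequence $\mathbf s$ has at most $v$ slips, then*
$$\big|\mathrm{len}(\mathbf s)-\mathrm{len}(\mathrm{enc}(\mathrm{dec}(\mathbf s)))\big|\le v\,\big(F(m,L)+350\,m\big).$$
3. *The distance in part 1 is also at most*
$$4m+1+\sum_i\big(\mathrm{ht}(x_i)+\mathrm{ht}(y_i)\big)\ \le\ 2m\log_2L+4m+1.$$

To see where $F$ comes from, encode the two strings side by side and follow the position beyond which they agree. A rule with distinct operands moves this position by at most one token. A square rule can move it across a whole run of equal tokens. These runs are the only source of superlinear growth, since one later rule can act on many of them at once.

Suppose that $r$ of the runs belong to one tower, and that no tower has more. The $r$ square rules that cross them contribute about $r^2/2$ differences in total. Between two consecutive crossings, the tokenizer must spend one rule to leave a run and another to enter the next. We show that these $2(r-1)$ rules contribute only $O(m)$ in total, even though they may also act on other towers.

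Each remaining rule could contribute up to $2r$, because each of its operands may be the repeated token of $r$ runs. We show that contributions above $r$ force token lengths to grow quickly, and are therefore rare. Altogether, we obtain about
$$\tfrac12r^2+r(m-3r)=rm-\tfrac52r^2$$
differences. The maximum of this expression over $r\le\log_2L$ is $F(m,L)$.

### 4.2 Worst-Case Price Variation

Since $F(m,L)\ge\lambda m/2$, the error terms in Theorems 1 and 3 are of lower order whenever $\lambda\to\infty$. This gives the following corollary.

**Corollary 4.** *Over all $(m,L)$-tokenizers, consider the maximum of any one of these three quantities:*

- *the price difference caused by one slip;*
- *the difference in canonical price caused by one edit;*
- *the edit distance between canonical tokenizations caused by one edit.*

*This maximum is $F(m,L)\pm O(m\log(\lambda+2))$, and hence $(1+o(1))F(m,L)$ as $m,L\to\infty$. If $L\ge m2^{m/5}$, it is $m^2/10+O(m)$.*

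For the third quantity and $L=\infty$, this shows that the lower bound of Nidhögg (2026) has the right leading constant. Appendix A verifies that our model covers the ordered dictionaries used there.

## 5 Discussion and Future Work

In this section, we describe the limits of our results and the questions they leave open.

**Deployed tokenizers.** Our results concern the worst case over tokenizers and strings. They do not say that a deployed tokenizer comes close to the bound, or that a trained model is likely to generate our examples. Many deployed tokenizers also split text into short pieces before merging, and a slip cannot spread across a split that stays in place. For realistic values of $L$, part 3 of Theorem 3 is stronger than part 1, whose constant we have not optimized.

**Methodology.** For bounded token length, our bounds differ by $O(m\log(\lambda+2))$, and we have not determined the second-order term. In that regime, our construction also uses an alphabet of size $O(1+m/\lambda^2)$, and the worst case over a fixed alphabet remains open. Finally, our upper bound relies on the order of the merges. Without it, part 1 of Theorem 3 fails (Nidhögg, 2026, Proposition 2).

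## 6 Conclusions

We have determined how far the price guarantee of canonical generation extends to missed checks and to nearly identical strings. For ordered BPE without pretokenization, one slip or one edit changes the price by at most $F(m,L)+O(m)$ tokens, and some tokenizers attain this bound up to lower-order terms as $m$ and $L$ grow. For Unigram and Wordpiece, the change can be proportional to the length of the output.

## A Basic Properties of BPE

We say *at time $t$* for the state after pass $t$, so that time $0$ is the sequence of characters. A *position* is a point between two characters or at an end of the string. It is a *boundary* at time $t$ if no token straddles it. Passes erase boundaries and never create them.

The first lemma is a form of Lemma 2 of Berglund and van der Merwe (2023).

**Lemma 5.** *If a position is a boundary at time $t$, then the tokens on each side of it are those that the first $t$ passes produce on that side alone.*

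*Proof.* None of these passes merges across the position. Hence, each scan processes the left side as it would in isolation, and then starts afresh on the right side. ∎

Characters are *born* at time $0$, and $z_i$ is born at time $i$. Once the base of a tower is born, its *top at time $t$* is its highest token born by time $t$.

If a token $z$ is born by time $t$, let $\mathrm{first}_t(z)=\mathrm{last}_t(z)=z$. For $i>t$, let $\mathrm{first}_t(z_i)=\mathrm{first}_t(x_i)$ and $\mathrm{last}_t(z_i)=\mathrm{last}_t(y_i)$.

**Lemma 6.** *Let $t\le t'$.*

1. *If $z$ starts at a position at time $t'$, then $\mathrm{first}_t(z)$ starts there at time $t$. If $z$ ends at a position at time $t'$, then $\mathrm{last}_t(z)$ ends there at time $t$.*
2. *If $c$ belongs to a tower whose base is born by time $t$, then $\mathrm{first}_t(c)=\mathrm{last}_t(c)$ belongs to that tower. If $c$ is the top at time $t'$, this token is the top at time $t$.*

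*Proof.* Every occurrence of $z_i$ is formed in pass $i$ from an occurrence of $x_i$ and one of $y_i$. Undoing passes $t',\dots,t+1$ gives part 1. For part 2, both recursions descend the tower from $c$ and stop at the first token born by time $t$. ∎

**Tokens identified with their spellings.** In the ordered dictionaries of Nidhögg (2026), tokens are strings, so two rules may have the same product. The encoder still makes one pass per rule (Lemma 1 of that paper), and the proof of Lemma 5 applies unchanged. Hence, the pass that forms an occurrence of a token is determined by its spelling, and at most one rule per spelling ever fires. Deleting the rules that never fire leaves a tokenizer in our sense, with the same encoder.

## B Proof of Theorem 1

### B.1 A gadget

A gadget has integer parameters $h,k\ge1$ and two characters $\mathtt a,\mathtt b$ of its own. It also has a *trigger* $\tau$, which is an earlier token containing neither character. Let $N=k2^h$. The string of the gadget is $(\mathtt b\,\mathtt a^N)^h$.

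Put $c_0=\mathtt a$ and, for notational convenience, $c_{-1}=\tau$. For $j=1,\dots,h$, *round $j$* consists of three rules, in this order:
$$d_j=c_{j-2}\circ\mathtt b,\qquad e_j=d_j\circ c_{j-1},\qquad c_j=c_{j-1}\circ c_{j-1}.$$
The rounds are followed by the $k$ rules $w_i=w_{i-1}\circ c_h$, for $i=1,\dots,k$, where $w_0=\mathtt b$. In total, the gadget has $3h+k$ rules.

**Lemma 7.** *Suppose that $\mathtt a$ and $\mathtt b$ occur only in the string of the gadget, and that this string is still split into characters when the rules of the gadget start.*

1. *If the preceding token is not $\tau$, the rules turn the string into $h$ copies of $w_k$.*
2. *If the preceding token is $\tau$, the rules turn $\tau$ and the string into $hk+h(h-1)/2$ tokens followed by one token $c_{h-1}$.*

*Proof.* In the first case, we claim that the sequence after round $j$ is $(\mathtt b\,c_j^{N/2^j})^h$. At the start of round $j$, no $\mathtt b$ is preceded by $c_{j-2}$, so the first two rules of the round do not fire. The third halves each block, since $N/2^{j-1}$ is even. This proves the claim by induction. The last $k$ rules then turn each $\mathtt b\,c_h^k$ into $w_k$.

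In the second case, we claim that the sequence after round $j$ is
$$\Big(\prod_{i=1}^{j}e_i\;c_j^{N/2^j-1}\;c_{j-1}c_{j-2}\cdots c_i\Big)\;c_{j-1}\;\big(\mathtt b\,c_j^{N/2^j}\big)^{h-j},\tag{2}$$
where the list $c_{j-1}\cdots c_i$ is empty for $i=j$. For $j=0$, this is the initial sequence.

Suppose that Eq. 2 holds for some $j<h$. Only the first remaining $\mathtt b$ is preceded by $c_{j-1}$. Hence, the first two rules of round $j+1$ replace one occurrence of $c_{j-1}\,\mathtt b\,c_j$ by $e_{j+1}$. The first $j+1$ blocks of $c_j$ now have the odd length $N/2^j-1$, so the square rule turns each into $c_{j+1}^{N/2^{j+1}-1}c_j$. It halves the other blocks. This gives Eq. 2 for $j+1$.

After round $h$, no token $\mathtt b$ remains, so the last $k$ rules do not fire. Factor $i$ of the product has $k+h-i$ tokens, and summing over $i$ gives the stated count. ∎

### B.2 Chaining gadgets

Take $g$ gadgets on disjoint alphabets, with a common $h$ and parameters $k_1,\dots,k_g$. Let $m_j=3h+k_j$. Add two new characters $\mathtt p,\mathtt q$.

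The rule list starts with $(\mathtt p,\mathtt q)$ and continues with the rules of the gadgets, in order. The first trigger is $\mathtt q$. Each later trigger is the token $c_{h-1}$ of the preceding gadget. There are $1+\sum_jm_j$ rules, and no token has more than $1+2^h\max_jk_j$ characters.

Let $\beta$ be the concatenation of the strings of the gadgets. In $\mathtt{pq}\beta$, the first rule consumes $\mathtt q$, and part 1 of Lemma 7 applies to every gadget in turn. In $\mathtt q\beta$, part 2 applies to every gadget in turn. Therefore,
$$\mathrm{len}(\mathrm{enc}(\mathtt{pq}\beta))=1+gh,\qquad \mathrm{len}(\mathrm{enc}(\mathtt q\beta))=1+\sum_{j=1}^g\Big(hk_j+\frac{h(h-1)}2\Big).$$
The difference is
$$G=h\sum_{j=1}^gm_j-g\Big(\frac52h^2+\frac32h\Big).\tag{3}$$
This proves property 1.

The sequence $\mathtt p\,|\,\mathrm{enc}(\mathtt q\beta)$ spells $\mathtt{pq}\beta$ and costs $G+1$ more than the canonical tokenization. No right operand of a rule begins with $\mathtt p$, so a boundary before $\mathtt p$ is never erased. By Lemma 5, the canonical tokenization of $(\mathtt{pq}\beta)^v$ is thus $v$ copies of $\mathrm{enc}(\mathtt{pq}\beta)$, and $\mathrm{enc}(\mathtt q\beta)\,|\,\mathtt p$ is canonical. Hence, $v$ copies of $\mathtt p\,|\,\mathrm{enc}(\mathtt q\beta)$ form a sequence with at most $v$ slips and excess price $v(G+1)$. This proves property 2.

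Every rule fires on $\mathtt{pq}\beta$ or on $\mathtt q\beta$. By Lemma 5, the first $i-1$ passes therefore turn $\mathrm{dec}(z_i)$ into $x_i\,y_i$. Take a corpus with $\mu_i$ separate copies of $\mathrm{dec}(z_i)$, where $\mu_i>\sum_{j>i}\mu_j|z_j|$. After the first $i-1$ rules, the strings with index below $i$ are single tokens. The pair $(x_i,y_i)$ occurs at least $\mu_i$ times, and every other pair occurs fewer times. So training selects it next, which proves property 3.

### B.3 Choosing the parameters

If $\lambda<16$, then $F(m,L)-16m\log_2(\lambda+2)\le-1$, and the empty rule list satisfies the statement with $G=-1$. Otherwise, let
$$h=\lfloor\lambda-3\log_2\lambda\rfloor\ge1,\qquad g=\lceil(m-1)/\lambda^2\rceil,$$
and split $m-1$ into integers $m_1,\dots,m_g$ that differ by at most one.

If $g=1$, then $m_1\ge5\lambda-1$. If $g\ge2$, then $m_j\ge\lambda^2/2-1$. In both cases, $k_j=m_j-3h\ge1$. Moreover, $m_j\le\lambda^2+1$, so $k_j\le\lambda^2$, and every token has at most $1+2^\lambda/\lambda\le L$ characters.

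Using $h\le\lambda\le m/5$ and $g\le1+m/\lambda^2$ in Eq. 3, we obtain
$$G\ \ge\ hm-\tfrac52\lambda^2-5m\ \ge\ F(m,L)-3m\log_2\lambda-6m,$$
which implies the stated bound.

Finally, if $m\ge5$ and $L\ge m2^{m/5}$, take instead $g=1$, $h=\lfloor m/5\rfloor$ and $k_1=m-1-3h\ge1$. The alphabet has four characters, tokens have at most $m2^h\le L$ characters, and
$$G=\frac{m^2}{10}-\frac52\Big(\frac m5-h\Big)^2-\frac52h\ \ge\ \frac{m^2}{10}-\frac m2-\frac52.\qquad∎$$

## C Proof of Proposition 2

The vocabulary consists of the characters $a_0,a_1,\dots,a_L$ and the three tokens
$$W=a_1a_2\cdots a_L,\qquad J=a_La_1,\qquad E=a_La_0.$$
Let $\sigma=(a_1\cdots a_L)^na_0$, and let $\sigma'$ be $\sigma$ without its first character. We show that both tokenizers give
$$\mathrm{enc}(\sigma)=W^n\,a_0,\qquad \mathrm{enc}(\sigma')=(a_2\cdots a_{L-1}\,J)^{n-1}\,a_2\cdots a_{L-1}\,E,$$
where lower-case letters are single-character tokens. These sequences have $n+1$ and $(L-1)n$ tokens, and $a_1\,|\,\mathrm{enc}(\sigma')$ is then the required tokenization of $\sigma$.

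For Wordpiece, both identities follow directly from the longest-match rule.

For Unigram, give weight $w(t)=2$ to $W$ and $J$, weight $1$ to $E$, and weight $0$ to characters. Let token $t$ have probability $2^{w(t)}\theta^{|t|}$, where $\theta>0$ makes the probabilities sum to one. The encoder then selects non-overlapping occurrences of $W,J,E$ of maximum total weight.

In $\sigma$, the occurrences form a path $W,J,W,\dots,J,W,E$ with $2n$ vertices, in which exactly the neighbors overlap. At most $n$ can be selected, and only the $n$ copies of $W$ reach weight $2n$.

In $\sigma'$, the first vertex is missing. The only selection of size $n$ consists of all copies of $J$ together with $E$, and has weight $2n-1$. Every other selection has weight at most $2n-2$. ∎

## D Proof of Theorem 3

Tokens never have more than $2^m$ characters, so we may assume $L\le2^m$ without changing $\lambda$. Writing $\ell=\log_2L$, we then have $\ell\le5\lambda$. The bounds are nondecreasing in $m$, so we may also assume from the outset that there are exactly $m$ rules. (With no rules, the claims are immediate.)

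Write $\sigma=\alpha u\beta$ and $\sigma'=\alpha u'\beta$, where $u$ and $u'$ have at most one character. We encode both strings in parallel and call the two computations the *copies*. Positions in $\alpha$, and positions in $\beta$, are identified across the copies.

### D.1 Locating the differences

We define positions $f_0\le f_1\le\dots\le f_m$ in $\beta$ such that $f_i$ is a boundary of both copies at time $i$. By Lemma 5, the copies then have the same tokens to the right of $f_i$ at time $i$.

Let $f_0$ be the start of $\beta$. If pass $i$ erases $f_{i-1}$ in neither copy, let $f_i=f_{i-1}$. Otherwise, we call $i$ a *move*. In that case, at time $i-1$, the token $y_i$ starts at $f_{i-1}$ in both copies, and $x_i$ ends there in at least one. There are two kinds of moves.

- **Step** ($x_i\ne y_i$). Let $f_i$ be the end of this occurrence of $y_i$. Pass $i$ does not erase $f_i$, because the token before it is not $x_i$.
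- **Sweep** ($x_i=y_i$). Let $f_i$ be the end of the longest block of tokens $y_i$ that starts at $f_{i-1}$ at time $i-1$. Pass $i$ does not erase $f_i$, because no $y_i$ follows it.

In both cases, the token that ends at $f_i$ at time $i-1$ is $y_i$. For a sweep, we call the interval $[f_{i-1},f_i)$ a *run*. The sweep and its run *belong* to the tower of $y_i$. There are at most $m$ runs.

On the left, we use the argument of Berglund and van der Merwe (2023, Theorem 2). Let $f^-_0$ be the end of $\alpha$. If pass $i$ erases $f^-_{i-1}$ in some copy, let $f^-_i$ be the start of the token that ends at $f^-_{i-1}$ at time $i-1$. Otherwise, let $f^-_i=f^-_{i-1}$.

In the first case, that token is used as a left operand in one copy, so it is not merged with its left neighbor there. The scan goes from left to right, and the copies agree up to $f^-_{i-1}$, so the same holds in the other copy. Thus, $f^-_i$ is a boundary of both copies at time $i$.

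We now group the final tokens by the position at which they start. Those that start before $f^-_m$ agree in the two copies, and so do those that start at or after $f_m$. In each copy, at most one token starts in each interval $[f^-_i,f^-_{i-1})$, at most one in $u$ or $u'$, and at most one in the interval of each step.

For a run $R$, let $D_R$ be the edit distance between the two lists of final tokens that start in $R$. Edit distance is subadditive under concatenation, so
$$\mathrm{ed}\big(\mathrm{enc}(\sigma),\mathrm{enc}(\sigma')\big)\le m+1+\#\{\text{steps}\}+\sum_RD_R.\tag{4}$$

### D.2 The evolution of a run

The *symbol* of a run at a given time is the top of its tower. In each copy, we maintain a decomposition of the list of tokens that start in the run as $z^nT$, where $z$ is the symbol and $n\ge0$. We call $z^n$ the *core* and $T$ the *tail*. The core need not be a maximal block.

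Just before the sweep, the two cores are equal and the tails are empty. From then on, a pass affects a nonempty core only in the following ways.

- **Squaring.** The rule is $(z,z)$. The first core token may be absorbed by a token that starts before the run. The other core tokens are paired from the left, and these pairs form the new core. If one is left over, the token that contains it after the pass joins the tail. The new core length lies in $[n/2-1,\,n/2]$, and the tail grows by at most one.
- **Left bite.** The rule is $(x,z)$ with $x\ne z$, and $x$ precedes the core. The first core token disappears from the list. We call $x$ the *partner* of the bite.
- **Right bite.** The rule is $(z,y)$ with $y\ne z$, and $y$ follows the core. The last core token merges with $y$, the *partner*, and the result joins the tail. The tail does not grow unless it was empty, in which case it now has one token.

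An empty core stays empty, and no other merge lengthens the tail. A pass bites a given run at most once in each copy, since only one of its operands can be $z$.

The *weight* of a bite in pass $i$ is $2^{-s}$, where $s$ is the number of square rules of the run's tower that come after rule $i$. We define the *gain* $\gamma_i$ of rule $i$ as follows.

- For a square rule, $\gamma_i$ is the number of runs of its tower created before pass $i$.
- For any other rule, $\gamma_i$ is the sum, over the runs it bites in at least one copy, of the weight of that bite.

**Lemma 8.** *We have $\mathrm{ed}(\mathrm{enc}(\sigma),\mathrm{enc}(\sigma'))\le4m+1+\sum_i\gamma_i$.*

*Proof.* Fix a run $R$. Let $q_R$ be the number of square rules of its tower after its sweep. Let $b_R$ be the total weight of the passes that bite it in at least one copy.

After the sweep, each tail has at most one token. Hence, each final tail has at most $1+q_R$ tokens.

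Let $\delta$ be the absolute difference between the two core lengths. After the sweep, $\delta\le1$. A pass that bites raises $\delta$ by at most one. A squaring gives $\delta_{\rm new}\le\delta/2+1$, that is, $\delta_{\rm new}-2\le(\delta-2)/2$. Hence, at the end, $\delta\le2+b_R$.

The two cores consist of the same token, so $D_R\le3+q_R+b_R$. Moreover, $\sum_R(q_R+b_R)=\sum_i\gamma_i$. There are at most $m$ steps and sweeps in total, so Eq. 4 gives the claim. ∎

Distinct runs of a tower are created by distinct square rules. Hence, at any time, at most $\mathrm{ht}(z)$ of the runs created so far have symbol $z$. It follows that
$$\gamma_i\le\mathrm{ht}(x_i)+\mathrm{ht}(y_i).$$
Together with Lemma 8, this proves part 3 of Theorem 3.

### D.3 Repeated bites

Fix a run, a copy, a side (left or right) and a weight. We call the bites with these data a *series*. No squaring of the run occurs between two bites of a series, so its symbol is the same throughout.

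Each run has two copies and two sides, and the possible weights sum to at most $2$. Consequently, a family of bites with at most $K$ members in each series has total weight at most $8Km$. If all its bites are on the same side, the total weight is at most $4Km$.

For a series of left bites, write $\mathrm{inner}_t=\mathrm{last}_t$. For a series of right bites, write $\mathrm{inner}_t=\mathrm{first}_t$.

**Lemma 9.** *Consider two bites of a series, in passes $t<t'$. Let $z$ be the symbol of the run and $p'$ the partner in pass $t'$. Then $\mathrm{inner}_t(p')\in\{z_t,z\}$. If the bites are consecutive in the series, then $\mathrm{inner}_t(p')=z_t$.*

*Proof.* Consider left bites. At time $t$, the new token $z_t$ ends where the core starts. Until pass $t'$, the start of the core changes only through left bites, each of which moves it across one core token.

At time $t'-1$, the partner $p'$ ends at the start of the core. The token that ended at this position at time $t$ is $z_t$ if no left bite occurred in between, and is a core token otherwise. By Lemma 6, this token is $\mathrm{last}_t(p')$. The argument for right bites is symmetric. ∎

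**Lemma 10.** *For every $H>0$, the bites whose partner has height at least $H$ have total weight at most $8m(1+\ell/H)$.*

*Proof.* Let $p$ and $p'$ be the partners of consecutive bites of a series, in passes $t<t'$. By Lemma 9, $\mathrm{inner}_t(p')=z_t$, which is not a square. The recursion that defines $\mathrm{inner}_t(p')$ therefore descends at least to the base of the tower of $p'$. Hence,
$$|p'|\ \ge\ 2^{\mathrm{ht}(p')}|z_t|\ >\ 2^{\mathrm{ht}(p')}|p|.$$
Partner lengths lie between $1$ and $2^\ell$. So, apart from its first bite, a series has at most $\ell/H$ bites with a partner of height at least $H$. ∎

### D.4 The rules between two sweeps

**Lemma 11.** *Let $i<i'$ be consecutive sweeps of a tower $C$. There are at least two moves strictly between them. The last of these is a step whose right operand belongs to $C$.*

*Proof.* At no time $t\ge i$ does the top of $C$ start at $f_i$. Otherwise, by Lemma 6, the top at time $i-1$, which is $y_i$, would start at $f_i$ at time $i-1$. This contradicts the definition of a sweep.

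Let $t_1$ be the first move after $i$. Its right operand starts at $f_i$ at time $t_1-1$, so it is not the top of $C$ at that time. In particular, $t_1<i'$.

Let $t_2\ge t_1$ be the last move before $i'$. At time $i'-1$, in some copy, the top of $C$ ends at $f_{i'-1}=f_{t_2}$. By Lemma 6, the token that ends there at time $t_2-1$ is the top of $C$ at that time. This token is $y_{t_2}$, so $t_2\ne t_1$.

Finally, $t_2$ is not a sweep, because it would be a sweep of $C$ between $i$ and $i'$. ∎

We call $t_1$ an *exit* of $C$ and $t_2$ an *entry* of $C$. A tower with $r$ runs has $r-1$ exits and $r-1$ entries. They are distinct from each other and from its $r$ sweeps.

**Lemma 12.** *The exits and entries of a tower $C$ have total gain at most $11m$.*

*Proof.* Entries are not square rules, by Lemma 11. If an exit is a square rule, it is a sweep, and the move just before it is also a sweep. By Lemma 11, it must be the first sweep of its own tower, so its gain is zero. It remains to bound the weight of the bites made by exits and entries.

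We use two observations. First, if an exit or entry $t$ bites, then $z_t\notin C$. Indeed, $z_t$ is not a square, and it is born after the base of $C$. Second,
$$\mathrm{last}_t(x_{t'})\in C\quad\text{for any two exits }t<t'.\tag{5}$$
To see this, let $i'$ be the sweep of $C$ just before $t'$, so that $t<i'<t'$. In some copy, $x_{t'}$ ends at $f_{i'}$ at time $t'-1$. The token $y_{i'}\in C$ ends there at time $i'-1$. By Lemma 6, $\mathrm{last}_t(x_{t'})=\mathrm{last}_t(y_{i'})\in C$.

We now distinguish four types of bites. An entry cannot make a left bite on a run outside $C$, because its right operand is in $C$. Hence, the four types cover all cases.

1. *Bites on runs of $C$.* Let $C$ have $r$ runs. The exit and the entry between its sweeps number $j$ and $j+1$ are followed by at least $r-j$ square rules of $C$. Each of the two bites at most $r$ runs of $C$. The total contribution is at most $2r\sum_{j<r}2^{-(r-j)}\le2m$.

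2. *Right bites by entries on other runs.* Suppose that two entries $t<t'$ bite in the same series. The partner $y_{t'}$ is in $C$, so $\mathrm{first}_t(y_{t'})\in C$ by Lemma 6. By Lemma 9, this token is $z_t$ or the symbol of the run, and neither is in $C$. So each series has at most one such bite, and the total contribution is at most $4m$.

3. *Left bites by exits on other runs.* Suppose that two exits $t<t'$ bite in the same series. By Lemma 9, $\mathrm{last}_t(x_{t'})$ is $z_t$ or the symbol of the run. This contradicts Eq. 5. Again, the total contribution is at most $4m$.

4. *Right bites by exits on other runs.* Suppose that two exits $t<t'$ both make a right bite on one run of a tower $C'\ne C$. Then $x_t$ and $x_{t'}$ belong to $C'$, so the base of $C'$ is born before time $t$. By Lemma 6, $\mathrm{last}_t(x_{t'})\in C'$, which contradicts Eq. 5. So each run contributes at most $1$, and the total contribution is at most $m$.

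The four contributions sum to at most $11m$. ∎

### D.5 Summing the gains

Let $C$ be a tower with the largest number of runs, and let $r$ be this number. Then $r\le\ell\le m$. We claim that
$$\sum_i\gamma_i\le F(m,L)+341\,m.\tag{6}$$

Suppose first that $r\le\lambda/4$. A rule acts on the runs of at most two towers, so $\gamma_i\le2r$ for every $i$. Hence, $\sum_i\gamma_i\le\lambda m/2\le F(m,L)$.

Now suppose that $r>\lambda/4$, so that $r\ge1$ and $\ell/r<20$. Call a bite *exceptional* if its partner has height at least $r/2$. By Lemma 10, exceptional bites have total weight at most $8m(1+2\ell/r)\le328m$.

Without its exceptional bites, every rule has gain at most $r$. This is immediate for a square rule. For a rule $(x,y)$ with $x\ne y$, there are three cases:

- If $\mathrm{ht}(x)\ge r/2$, its bites on runs with symbol $y$ are exceptional, and at most $r$ runs have symbol $x$.
- If $\mathrm{ht}(y)\ge r/2$, the same holds with $x$ and $y$ exchanged.
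- Otherwise, its gain is at most $\mathrm{ht}(x)+\mathrm{ht}(y)<r$.

The $r$ sweeps of $C$ have gains $0,1,\dots,r-1$. Its $2(r-1)$ exits and entries have total gain at most $11m$, by Lemma 12. There are $m-3r+2$ other rules. Therefore,
$$\sum_i\gamma_i\ \le\ \frac{r(r-1)}2+11m+r(m-3r+2)+328m\ \le\ rm-\frac52r^2+341m.$$
The function $r\mapsto rm-\frac52r^2$ increases up to $r=m/5$ and decreases afterwards. Its maximum over $r\le\ell$ is thus attained at $r=\lambda$, which proves Eq. 6.

By Lemma 8 and Eq. 6,
$$\mathrm{ed}\big(\mathrm{enc}(\sigma),\mathrm{enc}(\sigma')\big)\le F(m,L)+346\,m,\tag{7}$$
which proves part 1.

For part 2, add to the alphabet a character $\#$ that occurs in no rule. By Lemma 5, $\mathrm{enc}(\alpha\#\beta)=\mathrm{enc}(\alpha)\,|\,\#\,|\,\mathrm{enc}(\beta)$. The strings $\alpha\beta$ and $\alpha\#\beta$ differ by one edit, so Eq. 7 gives
$$\big|\mathrm{len}(\mathrm{enc}(\alpha))+\mathrm{len}(\mathrm{enc}(\beta))-\mathrm{len}(\mathrm{enc}(\alpha\beta))\big|\le F(m,L)+346\,m+1.$$
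A sequence with at most $v$ slips has the form $\mathrm{enc}(\alpha_0)\,|\cdots|\,\mathrm{enc}(\alpha_{v'})$ with $v'\le v$. Applying the last inequality to $\alpha=\alpha_0\cdots\alpha_{j-1}$ and $\beta=\alpha_j$, for $j=1,\dots,v'$, and summing proves part 2. ∎
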